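# Rates and selection consistency of two-stage penalized LAD estimators in partially linear models: a short proof under corrected conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Zhao and Yang (2021) proposed a two-stage penalized least absolute deviation (LAD) method for partially linear models with $p$ endogenous covariates and $q$ instruments, where $p^3/n\to0$ and $q^3/n\to0$. We derive their rates and selection results from one uniform expansion of the loss and the fact that a bounded convex function is Lipschitz on a smaller ball. Examples show that the results are false as printed. We prove them for local minimizers, assuming that the regression errors of both stages have a positive conditional density at a conditional median of zero, that the penalty is nearly flat around the nonzero coefficients, and that standard design, moment and spline conditions hold. The rates and the ranges of the dimensions and tuning parameters are unchanged. The optimal rate for the nonparametric component needs a further restriction, for example that $p$ is at most of the order of the number of knots.

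**Keywords** Partially linear model · Endogenous covariates · Least absolute deviation · Variable selection · Convexity

**Mathematics Subject Classification** 62G05 · 62G20

## 1 Introduction

Consider $n$ independent observations from the model

$$Y=X^T\beta_0+g(U)+\varepsilon,\qquad X=\Gamma Z+e,\qquad E(e\mid Z,U)=0. \tag{1}$$

Here $X\in\mathbb R^p$ may be endogenous, $Z\in\mathbb R^q$ is a vector of instruments, $U\in[0,1]$, and $g$ is an unknown smooth function. The dimensions, the parameters and the distribution may change with $n$.

LAD estimation with fitted regressors goes back to Amemiya (1982) and Powell (1983). Liu, Zhao and Yang (2021), henceforth LZY, studied a penalized method of this type. It selects instruments, replaces $X$ by its least squares fit on them, and then runs a penalized LAD regression with a spline on $\kappa$ knots. Their main result is Theorem 3, which rests on their Theorems 1 and 2. It asserts that the estimator of $\beta_0$ is sparse and has rate $\sqrt{(p+\kappa)/n}$.

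The argument in LZY has three gaps. Bounds proved for one direction are used over a sphere of growing dimension. The remainder in their (21) does not shrink with the coordinates that are to be set to zero, although the penalty does. Their (25) has an error of order $\delta$ in a comparison that takes place at order $\delta^2$, where $\delta$ is the target rate.

Complete proofs for related problems are given by Wang, Wu and Li (2012), Fan, Xue and Zou (2014) and Sherwood and Wang (2016). They obtain sparsity from a separate stochastic analysis of the discontinuous subgradient at the oracle estimator. They allow many more candidate covariates than we do, but do not treat estimated regressors. The closest is Sherwood and Wang (2016), whose tuning parameter must dominate $\kappa/\sqrt n$, a stronger requirement than the $\sqrt{\kappa/n}$ of LZY.

Our proof is simpler in three ways. First, sparsity needs no probabilistic argument of its own. The estimate that gives the rate also bounds the rescaled loss on balls. By convexity the loss then has bounded slope, while the slope of the rescaled penalty at zero diverges. Second, that estimate needs only one net and Bernstein's inequality, with no chaining, symmetrization or subgradient calculus. Third, the same two lemmas handle both stages, including the estimated regressors and the spline bias.

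The ingredients are classical. The search for a minimizer inside a ball is from Fan and Li (2001) and Fan and Peng (2004). We use a form of the identity of Knight (1998). Uniform expansions in growing dimension go back to Welsh (1989) and He and Shao (2000), and convexity arguments for LAD to Pollard (1991) and Hjort and Pollard (1993). The Lipschitz property is in Rockafellar (1970, Section 10). We know of no earlier use of it to replace the subgradient analysis.

The printed statements of LZY are false, so what we prove is a corrected version. It concerns local minimizers, as their proofs do. It requires conditional median and density conditions on the errors, a local version of their condition on the penalty, and the design, moment and spline conditions of Sect. 3. Their Theorem 4, on $g$, needs a further restriction. We keep their rates, their growth conditions and their ranges of tuning parameters.

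Sections 2 and 3 state the results for the two stages, with the theorems numbered as in LZY. Section 4 gives the counterexamples, and the Appendix contains the proofs.

## 2 Identification of the optimal instruments

The first stage works with the auxiliary regression

$$Y=Z^T\theta_0+\eta \tag{2}$$

and the criterion

$$Q_n(\theta)=\frac1n\sum_{i=1}^n|Y_i-Z_i^T\theta|+\sum_{k=1}^q p_{\lambda_1}(|\theta_k|).$$

The optimal instruments are those indexed by $\mathcal A=\{k:\theta_{0k}\ne0\}$. Throughout, $K\ge1$ is a constant independent of $n$, and $\|\cdot\|$ is the Euclidean, operator or $L^2[0,1]$ norm.

We call an error $v$ *regular* given covariates $\mathcal Z$ if, for some $\phi=\phi(\mathcal Z)\in[K^{-1},K]$,

$$|2P(v\le t\mid\mathcal Z)-1-\phi t|\le Kt^2\qquad\text{for all real }t. \tag{3}$$

Thus $v$ has conditional median zero and conditional density $\phi/2$ there. This is essentially Condition 1 of Fan, Fan and Barut (2014).

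Let $p_\lambda$ be continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$. We call it *admissible* for a vector $\alpha_0$ at scale $\delta$ if the following hold.

- **(P1)** $\lambda/\delta\to\infty$ and $\liminf_n\liminf_{t\downarrow0}p'_\lambda(t)/\lambda>0$.
- **(P2)** $\sqrt n\,p'_\lambda(|\alpha_{0j}|)\to0$ uniformly over the nonzero $\alpha_{0j}$.
- **(P3)** For each fixed $C$, $p''_\lambda(t)\to0$ uniformly over all $t>0$ within $C\delta$ of a nonzero $|\alpha_{0j}|$.

The SCAD and MCP penalties with shape parameter $a$ are admissible when $\lambda/\delta\to\infty$ and every nonzero $|\alpha_{0j}|$ is at least $(a+1)\lambda$.

We use the following conditions.

- **(A1)** $|Z_k|\le K$ almost surely, the eigenvalues of $E(ZZ^T)$ lie in $[K^{-1},K]$, and $q^3/n\to0$.
- **(A2)** $\eta$ is regular given $Z$.
- **(A3)** $p_{\lambda_1}$ is admissible for $\theta_0$ at scale $\sqrt{q/n}$.

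Condition (A1) comes from (C4)–(C6) of LZY, with the bound read as almost sure. Their proof treats $\eta$ as independent of $Z$, with a smooth symmetric density $f$, and it uses $f(0)>0$. These properties imply (A2). Conditions (P1) and (P2) are in their (C7) and (C8). They state (P3) only at the points $|\theta_{0k}|$, but the Taylor expansion in their (18) uses it on a neighbourhood.

**Theorem 1** *Under (A1)–(A3) there is a sequence $\hat\theta$ that is a local minimizer of $Q_n$ with probability tending to one and satisfies*
$$\|\hat\theta-\theta_0\|=O_p(\sqrt{q/n}).$$

**Theorem 2** *Under (A1)–(A3), the sequence in Theorem 1 can be chosen so that $\hat{\mathcal A}=\{k:\hat\theta_k\ne0\}$ equals $\mathcal A$ with probability tending to one.*

Theorem 2 also excludes false negatives. The second stage needs this, and LZY do not prove it.

## 3 Regularized estimation of the model parameters

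Let $Z^*=Z_{\hat{\mathcal A}}$, and put

$$\hat\Gamma=\Big(\sum_iX_iZ_i^{*T}\Big)\Big(\sum_iZ_i^*Z_i^{*T}\Big)^{-1},\qquad X_i^*=\hat\Gamma Z_i^*.$$

Let $B(u)\in\mathbb R^L$ be the B-spline basis of fixed order $M$ with $\kappa$ interior knots, so that $L=\kappa+M$. Its entries are nonnegative and sum to one. The second-stage criterion is

$$M_n(\beta,\gamma)=\frac1n\sum_{i=1}^n|Y_i-X_i^{*T}\beta-B(U_i)^T\gamma|+\sum_{j=1}^pp_{\lambda_2}(|\beta_j|),$$

and $g$ is estimated by $\hat g=B^T\hat\gamma$. We add the following conditions.

- **(A4)** $|X_j|\le K$ almost surely, the columns of $\Gamma$ outside $\mathcal A$ vanish, and the eigenvalues of $\Gamma\Gamma^T$ lie in $[K^{-1},K]$. In particular $p\le|\mathcal A|\le q$.
- **(A5)** $g$ has a continuous $r$th derivative bounded by $K$, where $2\le r\le M$. The knot spacings have bounded ratios, and $\kappa\asymp n^{1/(2r+1)}$.
- **(A6)** $v=\varepsilon+e^T\beta_0$ is regular given $(Z,U)$, and $E\{(e^T\beta_0)^2\mid Z\}\le K$.
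- **(A7)** For $\xi=((\Gamma Z)^T,\sqrt L\,B(U)^T)^T$, the eigenvalues of $E(\xi\xi^T)$ lie in $[K^{-1},K]$.
- **(A8)** $p_{\lambda_2}$ is admissible for $\beta_0$ at scale $\sqrt{(p+L)/n}$.

Condition (A4) comes from (6), (C4) and (C6) of LZY. Condition (A5) is the form of (C1) and (C3) that their bound on the spline bias requires. Condition (A8) corresponds to (C9), (C10) and their assumption $\lambda_2/\sqrt{\kappa/n}\to\infty$, with (P3) again read on a neighbourhood.

Conditions (A6) and (A7) are not listed in LZY. The error of the second-stage regression is $v$ rather than $\varepsilon$, so the median condition must be placed on $v$. The moment bound is a conditional form of the one used in their (24), and it is automatic if $\|\beta_0\|_1$ is bounded. Condition (A7) is the second-stage analogue of (A1), which they need in order to repeat their first-stage argument. Given (A1), (A4) and (A5), it holds if $Z$ is independent of $U$, $\operatorname{Cov}(Z)$ is uniformly nonsingular, and $U$ has a density bounded away from zero and infinity. We use neither symmetry of the errors nor independence of $\varepsilon$ and $e$.

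**Theorem 3** *Under (A1)–(A8), with $\hat{\mathcal A}$ as in Theorem 2, there is a sequence $(\hat\beta,\hat\gamma)$ that is a local minimizer of $M_n$ with probability tending to one, and*

(i) $\|\hat\beta-\beta_0\|=O_p(\sqrt{(p+\kappa)/n})$;

(ii) *$\{j:\hat\beta_j=0\}=\{j:\beta_{0j}=0\}$ with probability tending to one.*

The rate does not involve the number of selected instruments, which may be much larger than $p+\kappa$.

**Theorem 4** *Under (A1)–(A8), the estimator of Theorem 3 satisfies $\|\hat g-g\|=O_p(\sqrt{(p+\kappa)/n})$. Moreover,*
$$\|\hat g-g\|=O_p(n^{-r/(2r+1)})$$
*if either $p=O(\kappa)$, or $E(\phi Z_{\mathcal A}\mid U)=0$ with $\phi$ from (A6).*

The proof in LZY uses $p=O(\kappa)$ without assuming it. The second alternative holds when $\phi$ is constant and the instruments are centred and independent of $U$.

**Remark 1** Theorem 3 remains true if $v-\mu$ is regular for some constant $\mu$, since $\mu$ can be moved into $g$. That such a bias affects only the intercept is known in two-stage quantile regression (Kim and Muller 2020).

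**Remark 2** For SCAD and MCP, the conclusions also hold for every global minimizer when the signal is strong enough. It suffices that, in each stage, $b\ge2a\lambda$ and $\sqrt{s_0}\,\lambda^2=O(b\delta)$. Here $s_0$ is the number of nonzero coefficients, $b$ is the smallest of their absolute values, and $\delta$ is the scale in (A3) or (A8). The proof follows Lemma 2.

## 4 Counterexamples

The examples satisfy the printed conditions (C1)–(C10) of LZY, and none is used in the proofs. In each, $g=0$, $U$ is uniform, the knots are equally spaced, and the underlying random variables are independent. Unless stated otherwise, $\varepsilon$ is standard normal and both penalties are SCAD with $\lambda=n^{-1/4}$.

**Example 1 (the median condition in Theorem 3).** Let $p=q=1$ and $\beta_0=\Gamma=1$. Let $Z$ be a random sign and $e=Z\nu$, where $\nu$ equals $2$ with probability $1/3$ and $-1$ otherwise. The distribution function of $\nu+\varepsilon$ is about $0.33$ at $-1$ and $0.57$ at $0$, so its median $\mu$ lies in $(-1,0)$. Then $Y=(1+\mu)Z+\eta$, where $\eta$ has a smooth symmetric density and is regular given $(Z,U)$. Hence the first stage selects $Z$, and $\hat\Gamma\to1$ in probability.

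The penalty is constant near $\beta=1$, so a local minimizer there minimizes the convex loss globally. By Lemma 1 with $x=0$ and convexity, all minimizers of that loss satisfy $\hat\Gamma\beta\to1+\mu$ in probability. So no local minimizer is consistent.

**Example 2 (the conditions of Theorem 1).** Let $p=q=1$, and let $X=Z$ be a random sign.

(a) *The density must be positive.* Take $\theta_0=1$, and let $\varepsilon$ have a smooth symmetric density that vanishes on $[-1/2,1/2]$. For large odd $n$, $Q_n$ is linear with nonzero slope on $(1/2,3/2)$.

(b) *A pointwise form of (P3) is not enough.* Take $\theta_0=1$. Let $p'_\lambda\ge0$ be smooth, vanish near $1$, and equal $2$ outside $[1-n^{-2},1+n^{-2}]$. The loss is 1-Lipschitz, and with probability tending to $1/2$ it is linear and increasing on this interval. In that event $Q_n$ is strictly increasing on $(0,\infty)$.

(c) *The minimizer cannot always be global.* Take $\theta_0=2a\lambda$, and let $\varepsilon$ be normal with variance so large that its density satisfies $4a^2f(0)<(a+1)/2$. If $\theta-\theta_0=O_p(n^{-1/2})$, then Chebyshev's inequality and Lemma 1 give
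$$Q_n(0)-Q_n(\theta)=\lambda^2\{4a^2f(0)-(a+1)/2+o_p(1)\},$$
which is negative with probability tending to one.

**Example 3 (the restriction in Theorem 4).** Let $p=q=\lfloor n^{1/4}\rfloor$, $\beta_0=(1,\dots,1)^T$ and $\mu=\beta_0/\sqrt p$. For random signs $\tau$ and $\sigma=(\sigma_1,\dots,\sigma_p)^T$, put
$$X=Z=(I-\mu\mu^T)\sigma+(1+\tau)\mu.$$
Add the function $t\mapsto a_nt$ to the SCAD penalty, where $a_n=n^{-1/2}/\log n$. Then (A1)–(A8) hold.

The criterion $M_n$ is convex where all $\beta_j>1/2$, so the estimator of Theorem 3 minimizes it there. Move $(\hat\beta,\hat g)$ to $(\hat\beta-h\mu,\hat g+2h)$ with $h=\sqrt{L/n}$. The fitted value changes by $h(1-\tau)$, and $E\{(1-\tau)Z\}=0$. By Lemma 1 with $m=L$, the change in $M_n$ is
$$h\phi\int_0^1\hat g-ha_n\sqrt p+O_p(h^2).$$
This is nonnegative, so $\phi\|\hat g-g\|\ge a_n\sqrt p-O_p(h)$. Since $a_n\sqrt p\asymp n^{-3/8}/\log n$, the rate $n^{-r/(2r+1)}$ fails.

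## Appendix. Proofs of the theorems

Write $P_n$ for the sample average. We use Bernstein's inequality with a union bound (Boucheron, Lugosi and Massart 2013, Chapter 2). For $N$ functions $f$ bounded by $b$ and satisfying $Ef^2\le\sigma^2$, it gives
$$\max_f|(P_n-E)f|=O_p\big(\sigma\sqrt{\log(2N)/n}+b\log(2N)/n\big).$$

The first lemma expands the loss over a short step $y$ from a base point $x$. The base point will carry the error in $\hat\Gamma$.

**Lemma 1** *Consider $n$ independent copies of $(\epsilon,\zeta)\in\mathbb R\times\mathbb R^d$. Let $1\le m\le d$, $\delta=\sqrt{m/n}$ and $\rho=\sqrt{d/n}$. Assume that*
$$\|\zeta\|\le K\sqrt d,\qquad\|E\zeta\zeta^T\|\le K,\qquad\omega:=d^{3/2}\log n/\sqrt{mn}\to0,$$
*and that*
$$|2P(\epsilon\le t\mid\mathcal Z)-1-\phi t|\le K(t^2+\delta)\qquad\text{for all }t, \tag{4}$$
*where $\zeta$ and $\phi\in[0,K]$ are functions of covariates $\mathcal Z$. Put $\psi(t)=2\cdot1\{\epsilon\le t\}-1$ and*
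$$F_n(x)=P_n|\epsilon-\zeta^Tx|,\qquad G=(P_n-E)\psi(0)\zeta,\qquad H=E(\phi\zeta\zeta^T).$$
*Then for each fixed $C$, uniformly over*
$$\|x\|\le C\rho,\qquad\|y\|\le C\delta,\qquad\sup_{z\in\operatorname{supp}\zeta}|z^Ty|\le C\sqrt m\,\delta, \tag{5}$$
*we have*
$$\big|F_n(x+y)-F_n(x)-y^T(G+Hx)-\tfrac12y^THy\big|\le K^{3/2}\delta\|y\|+o_p(\delta^2). \tag{6}$$

*Proof* Put $a=\zeta^Tx$ and $b=\zeta^Ty$, and define $\Delta$ and $R$ by
$$\Delta=|\epsilon-a-b|-|\epsilon-a|=\int_a^{a+b}\psi(t)\,dt=b\psi(0)+R.$$
Then $F_n(x+y)-F_n(x)=E\Delta+y^TG+(P_n-E)R$.

Integrating (4) shows that $E\Delta$ differs from $y^THx+\frac12y^THy$ by at most
$$K\,E\big[|b|\{(|a|+|b|)^2+\delta\}\big]\le O(\sqrt m\,\delta\rho^2)+K^{3/2}\delta\|y\|.$$
Here $\sqrt m\,\delta\rho^2=\delta^2d/\sqrt n=o(\delta^2)$.

It remains to bound $(P_n-E)R$. We have $|R|\le2|b|\,1\{|\epsilon|\le|a|+|b|\}$, and (4) gives $P(|\epsilon|\le t\mid\mathcal Z)\le K(2t+\delta)$ for $t\ge0$. So by (5) and the Cauchy–Schwarz inequality,
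$$|R|=O(\sqrt m\,\delta),\qquad ER^2=O(\sqrt m\,\delta)\,E\{|b|(|a|+|b|+\delta)\}=O(\sqrt m\,\delta^2\rho).$$

For large $n$ the set (5) lies in the unit ball of $\mathbb R^{2d}$, so it contains an $n^{-2}$-net with at most $(3n^2)^{2d}$ points. Since $R$ is $O(\sqrt d)$-Lipschitz in $(x,y)$, passing to the net costs $o(\delta^2)$. On the net, Bernstein's inequality bounds $|(P_n-E)R|$ by
$$O_p\Big(\sqrt{\sqrt m\,\delta^2\rho\,d\log n/n}+\sqrt m\,\delta\,d\log n/n\Big)=O_p\big((\sqrt\omega+\omega)\delta^2\big)=o_p(\delta^2).\qquad\square$$

The second lemma turns such an expansion into both a rate and a selection result.

**Lemma 2** *Let $\alpha_0\in\mathbb R^m$, $\delta=\sqrt{m/n}$ and $J\subset\{1,\dots,m\}$. Let $p_\lambda$ be admissible for $(\alpha_{0j})_{j\in J}$ at scale $\delta$. Let $\ell_n$ be a random convex function on $\mathbb R^m$ with $\ell_n(0)=0$. Suppose there are $c>0$ and $T_n=O_p(1)$ such that, for each fixed $C$ and uniformly over $\|u\|\le C$,*
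$$c\|u\|^2-T_n\|u\|-o_p(1)\le\ell_n(u)\le O_p(1). \tag{7}$$
*Define*
$$\Phi(u)=\ell_n(u)+\delta^{-2}\sum_{j\in J}\{p_\lambda(|\alpha_{0j}+\delta u_j|)-p_\lambda(|\alpha_{0j}|)\}.$$
*Then there is $\hat u$ with $\|\hat u\|=O_p(1)$ such that, with probability tending to one, $\hat u$ is a local minimizer of $\Phi$ and $\alpha_0+\delta\hat u$ has the same zeros in $J$ as $\alpha_0$.*

*Proof* Let $N=\{j\in J:\alpha_{0j}=0\}$, $S=J\setminus N$ and $V=\{u:u_N=0\}$.

*Nonzero coefficients.* We have $\min_{j\in S}|\alpha_{0j}|/\delta\to\infty$. Otherwise, along a subsequence, (P2) and (P3) would give $p'_\lambda=o(\delta)$ uniformly on some interval $(0,|\alpha_{0j}|]$, contradicting (P1). So for large $n$ no coefficient in $S$ vanishes on the ball $\|u\|\le C$. By Taylor's formula, the terms of $\Phi$ indexed by $S$ sum to $o(\sqrt{m/n}/\delta)+o(1)=o(1)$ uniformly on this ball.

*Rate.* On the sphere $\{u\in V:\|u\|=C\}$, (7) now gives $\Phi\ge C(cC-T_n)-o_p(1)$. Hence the least positive integer $\hat C$ for which $\Phi>0$ on this sphere is $O_p(1)$. Let $\hat u$ minimize $\Phi$ over $\{u\in V:\|u\|\le\hat C\}$, and put $\hat u=0$ if no such integer exists. Since $\Phi(0)=0$, the minimum is interior, so $\hat u$ is a local minimizer within $V$.

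*Sparsity.* Fix $C$. By (7), the supremum $\Lambda$ of $|\ell_n|$ over $\|u\|\le C+1$ is $O_p(1)$. Take distinct $u,u'$ of norm at most $C$, and let $w=(u'-u)/\|u'-u\|$. Convexity gives
$$\frac{\ell_n(u')-\ell_n(u)}{\|u'-u\|}\le\ell_n(u'+w)-\ell_n(u')\le2\Lambda. \tag{8}$$
By (P1), the function $t\mapsto\delta^{-2}p_\lambda(\delta t)$ has slope at least $c'\lambda/\delta$ on some interval $(0,t_n]$, where $c'>0$ is fixed. Let $\bar u$ be the projection of $u$ on $V$. If $\|u\|\le C$ and $\|u_N\|\le t_n$, then
$$\Phi(u)-\Phi(\bar u)\ge(c'\lambda/\delta-2\Lambda)\|u_N\|.$$
The factor in parentheses is positive with probability tending to one. If also $\hat C\le C$, then $\Phi(u)\ge\Phi(\bar u)\ge\Phi(\hat u)$ for all $u$ near $\hat u$. Since $\hat C=O_p(1)$ and $C$ is arbitrary, the lemma follows. $\square$

*Proof of Remark 2* For SCAD and MCP we can take $t_n=C$. By (8), any nonzero $u_j$ with $j\in N$ can then be shrunk to decrease $\Phi$. So every sequence of local minimizers of norm $O_p(1)$ has the correct zeros with probability tending to one.

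These penalties take values in $[0,a\lambda^2]$, vanish at zero, and are constant beyond $a\lambda$. A penalty term can therefore decrease only if $j\in S$ and $\delta|u_j|\ge b/2$. Hence the sum in $\Phi$, with its factor $\delta^{-2}$, is at least
$$-2a\lambda^2\sqrt{s_0}\,\|u\|/(b\delta)\ge-O(1)\|u\|.$$
By (7) and convexity, $\ell_n(u)\ge(cC-T_n-o_p(1))\|u\|$ for all $\|u\|\ge C$. So all global minimizers have norm $O_p(1)$. $\square$

*Proof of Theorems 1 and 2* Apply Lemma 1 with $\epsilon=\eta$, $\zeta=Z$, $m=d=q$, $x=0$ and $y=\delta u$. Here $\omega=q\log n/\sqrt n\to0$, the eigenvalues of $H$ lie in $[K^{-2},K^2]$, and $E\|G\|^2\le K\delta^2$. Hence
$$\ell_n(u)=\delta^{-2}\{F_n(\delta u)-F_n(0)\}$$
satisfies (7) with $T_n=\|G\|/\delta+K^{3/2}$. Lemma 2, with every coordinate penalized, gives both theorems for $\hat\theta=\theta_0+\delta\hat u$. $\square$

*Proof of Theorem 3* By Theorem 2 it suffices to study the criterion built from $Z_{\mathcal A}$. We write $Z$ and $\Gamma$ for $Z_{\mathcal A}$ and the corresponding columns of $\Gamma$, and put $s=|\mathcal A|$.

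*Reduction to Lemma 1.* By (A5) and the spline approximation theorem (Schumaker 1981, Corollary 6.21), some spline $g_0=B^T\gamma_0$ satisfies $\sup|g-g_0|=O(\kappa^{-r})=O(\sqrt{L/n})$. Set $d=s+L$, $m=p+L$, and
$$\epsilon=v+g(U)-g_0(U),\qquad\zeta=\binom{Z}{\sqrt L\,B(U)},\qquad x=\binom{(\hat\Gamma-\Gamma)^T\beta_0}{0}.$$
Let $D=\operatorname{diag}(\Gamma,I_L)$ and $\hat D=\operatorname{diag}(\hat\Gamma,I_L)$. Parametrize by $\alpha=(\beta,\gamma/\sqrt L)=\alpha_0+\delta u$, where $\alpha_0=(\beta_0,\gamma_0/\sqrt L)$. By (1), the loss in $M_n$ is exactly
$$F_n(x+\delta\hat D^Tu).$$

The hypotheses of Lemma 1 hold with a larger $K$. The bounds on $\zeta$ follow from (A1), (A7) and $\|B\|\le1$. Inequality (4) follows from (3) and the bound on $g-g_0$. Finally $\omega^2\le(d^3/n)(\log n)^2/L\to0$.

*Second moments.* Let $\hat\Sigma=P_nZZ^T$. Its expected squared Frobenius distance from $EZZ^T$ is $O(s^2/n)\to0$, so $\|\hat\Sigma^{-1}\|=O_p(1)$. Let $b$ be $\beta_0$ or a coordinate vector. Given the instruments, the vector
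$$(\hat\Gamma-\Gamma)^Tb=\hat\Sigma^{-1}P_n(Ze^Tb)$$
is centred, with covariance at most $K^2\hat\Sigma^{-1}/n$, by (A4) and (A6). Also $G$ is centred, with covariance at most $O(1/n)I$. Markov's inequality therefore gives
$$\|\hat D-D\|=O_p(\sqrt{ps/n})=o_p(\sqrt{m/d}), \tag{9}$$
and, for any deterministic matrices $A=A_n$,
$$\|Ax\|+\|AG\|=O_p(\|A\|_F/\sqrt n). \tag{10}$$
Taking $A=I$ shows that $\|x\|$ and $\|G\|$ are $O_p(\rho)$. The matrices $D$ and $DH$ have $m$ rows and bounded operator norm, so (10) also gives $\|D(G+Hx)\|=O_p(\delta)$.

*Conclusion.* The vector $\Gamma Z=E(X\mid Z)$ has entries bounded by $K$, so $\|D\zeta\|\le K\sqrt m$. Also $DHD^T=E(\phi\xi\xi^T)$ has eigenvalues in $[K^{-2},K^2]$. By (9), these bounds carry over to $\hat D$:
$$\sup_{z\in\operatorname{supp}\zeta}\|\hat Dz\|=O_p(\sqrt m),\qquad\|\hat D(G+Hx)\|=O_p(\delta),\qquad\|\hat DH\hat D^T-DHD^T\|=o_p(1).$$
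Thus, with probability arbitrarily close to one, $x$ and all the vectors $y=\delta\hat D^Tu$ with $\|u\|\le C$ lie in a set of the form (5). Because (6) is uniform, it applies to these random points. It shows that the convex function
$$\ell_n(u)=\delta^{-2}\{F_n(x+\delta\hat D^Tu)-F_n(x)\}$$
satisfies (7) with $T_n=\|\hat D(G+Hx)\|/\delta+K^{3/2}\|\hat D\|$. Lemma 2 with $J=\{1,\dots,p\}$ gives (ii) and $\|\hat\alpha-\alpha_0\|=O_p(\delta)$, which contains (i). $\square$

*Proof of Theorem 4* Each $B_l$ is supported on an interval of length $O(1/L)$. By Jensen's inequality,
$$\|\hat g-g_0\|^2\le\sum_l(\hat\gamma_l-\gamma_{0l})^2\int_0^1B_l=O(1)\,\|\hat\gamma-\gamma_0\|^2/L=O_p(\delta^2).$$
This proves the first claim and the case $p=O(\kappa)$.

If $E(\phi Z\mid U)=0$, then $H$ is block diagonal. Hold $\beta$ at $\hat\beta$, and apply Lemma 1 with $m=L$ to
$$x'=\binom{\hat\Gamma^T\hat\beta-\Gamma^T\beta_0}{0},\qquad y=\sqrt{L/n}\binom0u.$$
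The hypotheses were verified above for this $m$ as well, and $\|x'\|=O_p(\rho)$. Now $y^THx'=0$, and by (10) the last $L$ entries of $G$ have norm $O_p(\sqrt{L/n})$. So the convex function $u\mapsto(n/L)\{F_n(x'+y)-F_n(x')\}$ satisfies (7), and its minimizers have norm $O_p(1)$.

Since $\gamma$ is not penalized, $\hat\gamma$ gives a local, and hence global, minimizer of this function. Therefore
$$\|\hat\gamma-\gamma_0\|/\sqrt L=O_p(\sqrt{L/n})=O_p(n^{-r/(2r+1)}),$$
and the first display completes the proof. $\square$
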